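# The Mixing Probability Can Decide Between Linear and Sublinear Convergence of Random Coordinate Minimization with Transverse Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*— The method of Calafiore and Possieri minimizes a polynomial along a random coordinate direction with probability $p$, and along a uniformly random direction otherwise. Estimates based on the expected decrease depend on $p\in(0,1)$ only through constants. This paper shows that the true rate can depend on $p$ almost arbitrarily. Up to a scale factor and an arbitrarily small error, every continuous nonnegative function on a compact subinterval of $(0,1)$ is the almost sure complexity exponent of the method on a single polynomial in four variables. Convergence is linear wherever the prescribed function vanishes. The result holds from every initial point without zero entries. The polynomial has large degree, but it is a radially unbounded sum of squares with only one critical point.**

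## I. Problem statement and introduction

### A. Notation

The unit sphere of $\mathbb R^n$ is $\mathbb S$, the standard unit vectors are $\mathbf e_i$, and $\|\cdot\|$ is the maximum norm. Let $\log^+a\doteq\max\{0,\log a\}$. The iterate that follows $\mathbf x$ is $\mathbf x^+$, and the same superscript marks quantities evaluated there. A random variable $Y$ has an *exponential tail*, with constant $K$, if $\mathbb P(|Y|\ge a)\le Ke^{-a/K}$ for all $a\ge0$.

### B. Problem statement

Let $f$ be a radially unbounded polynomial on $\mathbb R^n$, with minimum $f^\star$. In the unconstrained case, the method of Calafiore and Possieri [1] is

$$\mathbf x^{k+1}=\mathbf x^k+\lambda^k\mathbf s^k,\qquad \lambda^k\in\arg\min_{\lambda\in\mathbb R}f(\mathbf x^k+\lambda\mathbf s^k).\tag{1}$$

Ties are broken by any fixed measurable rule. The directions are independent, with law

$$\mu_p\doteq(1-p)\,\mathrm{Uni}(\mathbb S)+p\,\mathrm{Uni}\{\mathbf e_1,\dots,\mathbf e_n\}.$$

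Steps drawn from $\mathrm{Uni}(\mathbb S)$ are called *transverse*. Define

$$T_\varepsilon\doteq\min\{k: f(\mathbf x^k)-f^\star\le\varepsilon\}.$$

Convergence to the global minimum for every $p<1$ is proved in [1], and the method is developed further in [2], [3]. In [1], the choice of $p$ is presented as a trade-off between the cost of a step and its chance of success. For $p,q\in(0,1)$, the laws $\mu_p$ and $\mu_q$ are within a constant factor of each other, so one expects this trade-off to concern constants only. The question studied here is whether that is so: *for a fixed polynomial, how can the order of growth of $T_\varepsilon$ depend on $p\in(0,1)$?*

For convex objectives, rates are known for random coordinate directions [4], [5] and for uniform directions [6]. Frameworks covering more general sampling laws are given in [7] for linear systems and in [8] under error bounds. On strongly convex quadratics, the sampling probabilities affect the linear rate [9], and common choices can be worse than uniform sampling by an arbitrarily large factor [10]. Convergence nevertheless stays linear on each such problem. To the author's knowledge, no polynomial was known on which two values of $p\in(0,1)$ give different orders of convergence.

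The closest phenomena come from random dynamical systems. The stability of a randomly switched linear system can depend on the switching rate [11], and Lawley, Mattingly and Reed [12] obtain $k$ windows of instability in dimension $2k$. For random interval maps, the probabilities can decide whether an absolutely continuous stationary measure is finite [13]. In (1), the maps being switched cannot be designed separately, since all of them are exact minimizations of the same function. Even so, arbitrarily many windows at prescribed locations are obtained below in dimension four.

Two known ideas are used. The first is that uniform directions advance along a planar valley of aspect ratio $\theta$ at a speed of order $\theta$, as quantified for quadratics in [14]. The second is the encoding of piecewise linear functions by polynomials in logarithmic coordinates [15].

Section II states the result. The polynomial is built in Section III. Single steps and groups of steps are analyzed in Sections IV and V, and the proof is completed in Section VI.

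## II. Dependence of the rate on the mixing probability

The following observation shows what $p$ cannot change.

**Proposition 1.** *Suppose that, for one $p\in(0,1)$, there are $K>0$ and $\varrho\in(0,1)$ such that $\mathbb E[f(\mathbf x^k)-f^\star]\le K\varrho^k(f(\mathbf x^0)-f^\star)$ for all $k$ and all $\mathbf x^0$ in a sublevel set. Then the same holds, with other constants, for every $q\in(0,1)$.*

*Proof.* One has $\mu_q\ge a\mu_p$ with $a=\min\{q/p,(1-q)/(1-p)\}$. The decrease $f(\mathbf x^0)-f(\mathbf x^k)$ is nonnegative, so its mean under $q$ is at least $a^k$ times its mean under $p$. Choose $k$ with $K\varrho^k\le1/2$. Under $q$, every $k$ steps multiply the expected gap by at most $1-a^k/2$. □

The almost sure rate obeys no such rule.

**Theorem 1.** *Let $I\subset(0,1)$ be a compact interval, let $\varphi:I\to[0,\infty)$ be continuous, and let $\nu>0$. There exist $c>0$ and $f\in\mathbb Q[x_1,\dots,x_4]$ with the following properties.*

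*The polynomial $f$ is a radially unbounded sum of squares. It is convex in $(x_1,x_2)$ and in $(x_3,x_4)$ separately, and its only critical point is the origin. For each $p\in I$ and each $\mathbf x^0$ without zero entries, almost surely:*

*(i)* $\displaystyle c(\varphi(p)-\nu)\le\liminf_{\varepsilon\to0}\frac{\log T_\varepsilon}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log T_\varepsilon}{\log(1/\varepsilon)}\le c(\varphi(p)+\nu)$;

*(ii) if $\varphi(p)=0$, then $T_\varepsilon=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

**Corollary 1.** *Let $\mathcal P,\mathcal Q\subset(0,1)$ be disjoint, nonempty and compact. There are $c'>0$ and a polynomial as above such that, from each $\mathbf x^0$ without zero entries, almost surely $T_\varepsilon=\Theta(\log(1/\varepsilon))$ if $p\in\mathcal P$, and $T_\varepsilon\ge\varepsilon^{-c'}$ for all small $\varepsilon$ if $p\in\mathcal Q$.*

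*Proof.* Take $I\supset\mathcal P\cup\mathcal Q$, $\varphi=\operatorname{dist}(\cdot,\mathcal P)$ and $\nu=\operatorname{dist}(\mathcal P,\mathcal Q)/2$. □

*Example 1.* Let $\mathcal P=[0.01,0.49]\cup[0.51,0.99]$ and $\mathcal Q=\{0.5\}$. On the resulting polynomial, the value $p=0.5$ used in the tests of [1] gives sublinear convergence, while every $p\in\mathcal P$ gives linear convergence. Since $\mu_{0.5}=(\mu_{0.49}+\mu_{0.51})/2$, tossing a fair coin at each step between two linearly convergent methods destroys linear convergence. Exchanging $\mathcal P$ and $\mathcal Q$ gives the opposite behavior.

*Remark 1.* The scale factor $c$ cannot be removed. For any radially unbounded polynomial, the iterates are bounded and $\{f\le f^\star+\varepsilon\}$ contains a ball of radius of order $\sqrt\varepsilon$. Hence $\mathbb ET_\varepsilon=O(\varepsilon^{-(n-1)/2})$ for $p<1$. In particular, $f(\mathbf x^k)\to f^\star$ almost surely, and the exponent in (i) is at most $3/2$ by the Borel–Cantelli lemma.

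*Remark 2.* The construction gives a very large degree, a small $c$ and a degenerate minimizer. Nothing is claimed for generic or convex polynomials, for $n\le3$, or for $p\in\{0,1\}$. Some restriction on $\mathbf x^0$ is needed, since from a coordinate axis the method can reach the origin in one step.

Informally, the mechanism is as follows. Each of the blocks $(x_1,x_2)$ and $(x_3,x_4)$ moves toward zero along a narrow valley, and the second block is much smaller than the first. Transverse steps are then too short to move the first block, which advances at a speed proportional to $p$. The second block advances at a speed proportional to $1-p$. The ratio of the logarithms of their sizes therefore records $p$. The width of both valleys is made to depend on this ratio, which slows the two blocks equally and by a prescribed amount.

## III. Construction of the polynomial

The parameters are fixed in this order: $(k_0,L,\psi_0)$, a small $\delta$, the triple $(b_0,\gamma_0,\gamma)$, a large $\Lambda$, and a small $\theta_0$. The following conventions are used.

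- Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the data of Theorem 1 and on $(k_0,L,\psi_0)$. We take $\delta\le1/(400(L+1))$ and $\Lambda\ge C/\delta$.
- Constants $K$ may depend on all parameters except $\theta_0$.
- The symbol $o(1)$ refers to $\theta_0\to0$, uniformly in the points considered and in $p\in I$.
- Each occurrence of $\Lambda_*$ denotes some number in $[(1-\delta)\Lambda,(1+\delta)\Lambda]$.

### A. Piecewise linear data

Choose positive integers $k_0,L$ such that, on $I$,

$$\rho(p)\doteq\frac{4k_0(1-p)}{\pi p}\in[3,L-2],\qquad\text{and let}\quad \mathbf v(p)\doteq\frac{(1,\rho(p))}{1+\rho(p)}.$$

Choose rationals $2=\rho_1<\dots<\rho_J=L-1$. The lines $\beta=\rho_j\alpha$ cut the plane of points $X=(\alpha,\beta)$ into $2J$ cones. Let $\psi_0\ge0$ be continuous, linear with rational coefficients on each cone, and zero outside $\{2\alpha\le\beta\le(L-1)\alpha\}$. Since $\rho$ is injective, we can interpolate $\max\{\varphi-\nu/4,0\}$ on a fine grid, with $\varphi$ extended slightly beyond $I$, and round. This gives

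$$|\psi_0(\mathbf v(p))-\varphi(p)|\le\nu/2\ \text{ on } I,\qquad \psi_0=0\ \text{ near }\{\mathbf v(p):\varphi(p)=0\}.\tag{2}$$

For a rational $b_0$ near $1$ and small positive rationals $\gamma_0,\gamma$, put

$$D(X)\doteq\alpha+b_0\beta-\gamma_0\sum_j|\beta-\rho_j\alpha|,\qquad\psi\doteq\gamma\psi_0.$$

For $i,j\in\{0,1\}$, define $D_{ij}$ by

$$D_{ij}\big(\alpha+i\psi(X),\,\beta+j\psi(X)\big)=D(X).\tag{3}$$

For small $\gamma$, the change of variables in (3) is a piecewise linear homeomorphism. As $\gamma\to0$, the cones and gradients of $D_{ij}$ tend to those of $D$. Since $D$ has a strictly concave kink on each of its $2J$ rays, $D_{ij}$ is concave for small $\gamma$, and hence is the minimum of its linear pieces.

We may thus assume that the partial derivatives of all $D_{ij}$ lie in $[1-\delta,1+\delta]$, and that those of $\psi$ lie in $[-\delta,\delta]$. Since $\psi\ge0$, it follows that $D_{i1}\le D_{i0}$ and $D_{1j}\le D_{0j}$.

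Call a rational *even* if it is an even integer divided by an odd one. Take $b_0$ even, and take $\gamma_0,\gamma$ such that $\nabla D-(1,0)$ and $\nabla\psi$ have even entries on each cone. This is compatible with the requirements above. With $\mathbf e=(i,j)$,

$$\nabla D_{ij}=\nabla D-\frac{\nabla D\cdot\mathbf e}{1+\nabla\psi\cdot\mathbf e}\,\nabla\psi,$$

so $\nabla D_{ij}-(1,0)$ also has even entries. Let $\Lambda$ be a large odd multiple of all their denominators. For every gradient $(a,b)$ of every $D_{ij}$, the integer $\Lambda a$ is then odd and the integer $\Lambda b$ is even.

### B. The polynomial

Use the coordinates

$$t=x_1+x_2,\quad y=x_1-x_2,\quad w=x_3+x_4,\quad z=x_3-x_4.$$

This change is a similarity, so uniform directions stay uniform. The coordinate directions become $(1,\xi,0,0)$ and $(0,0,1,\xi)$ with $\xi=\pm1$.

Let $P_{ij}(u,v)\doteq\sum u^{\Lambda a}v^{\Lambda b}$, where the sum runs over the $2J$ gradients $(a,b)$ of $D_{ij}$. Let $\chi\doteq\Lambda/k_0\ge1$ and $H(X)\doteq\alpha+\Lambda D(X)$. The integers $N\doteq H(1,1)$ and $M\doteq H(1,L)$ are even, with $N<M$ and $N\le3\Lambda$. For a small rational $\theta_0>0$, set

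$$\begin{aligned}f_{00}&=tP_{00}(t,w),& f_{01}&=tP_{01}(t,z/\theta_0),\\ f_{10}&=yP_{10}(y/(\chi\theta_0),w),& f_{11}&=yP_{11}(y/(\chi\theta_0),z/\theta_0),\end{aligned}$$

and define

$$f\doteq g+F+w^N+(z/\theta_0)^N,\qquad g\doteq\sum_{i,j}f_{ij},\qquad F\doteq(t^2+y^2)^{M/2}.\tag{4}$$

The polynomial $f$ has nonnegative coefficients in $t^2,y^2,w^2,z^2$, and it contains a pure power of each variable. It is therefore a radially unbounded sum of squares, with $f^\star=0$ and $\mathbf x\cdot\nabla f>0$ for $\mathbf x\ne\mathbf 0$. Each partial derivative has the sign of its own variable. Each monomial of $g$ contains one variable from each block, so $f$ is convex in each block.

### C. Sizes of the terms

To a point $\mathbf x$ associate the *slopes* $\eta\doteq y/t$ and $\sigma\doteq z/w$, and the vector $X=(\alpha,\beta)$ given by

$$e^{-\alpha}=\max\{|t|,|y|\}=|x_1|+|x_2|,\qquad e^{-\beta}=\max\{|w|,|z|\}=|x_3|+|x_4|.$$

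The ratio of $|P_{ij}(u,v)|$ to $\exp(-\Lambda D_{ij}(-\log|u|,-\log|v|))$ lies in $[1,2J]$. Selecting the $f_{ij}$ that contains the larger variable of each block gives the first of the relations

$$g\ge e^{-H(X)},\qquad 1\le Fe^{M\alpha}\le2^M,\qquad M\alpha-H(X)=\Lambda_*(L\alpha-\beta)\ \text{ if }\alpha\ge0.\tag{5}$$

The last one follows from $M\alpha=H(\alpha,L\alpha)$. If $tw\ne0$, define the *width* and the normalized slopes

$$\theta\doteq\theta_0e^{-\psi(-\log|t|,-\log|w|)},\qquad A\doteq\frac{|\eta|}{\chi\theta},\qquad B\doteq\frac{|\sigma|}{\theta}.$$

By (3) and the bounds on the derivatives of $D_{ij}$,

$$f_{01}\asymp f_{00}B^{\Lambda_*},\qquad f_{10}\asymp f_{00}|\eta|A^{\Lambda_*},\qquad f_{11}\asymp f_{00}|\eta|A^{\Lambda_*}B^{\Lambda_*}.\tag{6}$$

The *margin* $m(X)\doteq\min\{\beta-\alpha,L\alpha-\beta\}$ is superadditive, positively homogeneous and $(L+1)$-Lipschitz. Put $R_0\doteq400(L+1)\log(1/\theta_0)$. If $m\ge R_0$ and $|\eta|\le1$, then

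$$MF=o(1)(f_{00}+f_{01}),\qquad w^N\le f_{00},\qquad(z/\theta_0)^N\le f_{01}.\tag{7}$$

The first relation follows from (5), because here $f_{00}+f_{01}\ge e^{-H(X)}$. For the others, note that $|w|,|z|/\theta_0\le|t|\le1$, and that $H(\alpha,b)\le H(b,b)=Nb$ for $b\ge\alpha\ge0$.

Finally, $\psi$ vanishes on the lines $\beta=\alpha$ and $\beta=L\alpha$, so $\psi\le\delta m$ where $m\ge0$. Hence

$$m\ge R_0,\quad|\eta|,|\sigma|\le1\quad\Longrightarrow\quad m\ge200(L+1)\log(1/\theta).\tag{8}$$

## IV. Analysis of single steps

**Lemma 1.** *Let $\mathbf x$ have no zero entry. A step along $\mathbf e_3$ or $\mathbf e_4$ gives $|\sigma^+|\le1/2$. A step along $\mathbf e_1$ or $\mathbf e_2$ gives $|\eta^+|<1$, and it gives $|\eta^+|\le1/2$ if $\beta\ge0$ and $L\alpha-\beta\ge R_0$. The new slope has the sign of $-\xi$. If its modulus is $a$, the updated entry equals $(1-a)/(1+a)$ times the other entry of its block.*

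*Proof.* At $\mathbf x^+$, one has $\partial_wf+\xi\partial_zf=0$ or $\partial_tf+\xi\partial_yf=0$, according to the block. The block is nonzero, so both of its variables are nonzero and the slope has the stated sign. The formula for the updated entry follows.

If $|\sigma|\ge1/2$, then $D_{i1}\le D_{i0}$ gives $z\partial_zf\ge C^{-1}(|\sigma|/\theta_0)^{\Lambda/2}\,w\partial_wf$. Thus $|\partial_zf|>|\partial_wf|$, which is impossible at $\mathbf x^+$.

In the same way, $|\eta|\ge1/2$ implies $|\partial_yg|\ge2|\partial_tg|>0$. Since $|\partial_yF|=|\eta||\partial_tF|$, this excludes $|\eta^+|\ge1$. If $1/2\le|\eta^+|<1$, then at $\mathbf x^+$

$$\frac{g}{3|t|}\le|\partial_yg|-|\partial_tg|\le|\partial_tF|\le\frac{MF}{|t|}.$$

Under the stated assumptions this contradicts (5), since $\alpha^+\ge\alpha-\log2$. □

In particular, coordinate steps never increase the maximum norm of a block. Over any sequence of them, $\alpha$ and $\beta$ decrease by at most $\log2$.

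The next lemma prevents transverse steps from landing too close to a coordinate hyperplane.

**Lemma 2.** *Let $d=\deg f$. If $x_j\ne0$, a transverse step satisfies $\mathbb P(|x_j^+|\le h|x_j|)\le Kh^{1/(2d)}$ for all $h>0$, where $K$ depends only on $d$.*

*Proof.* Only two properties of $f$ are used: its coefficients in $t^2,y^2,w^2,z^2$ are nonnegative, and $\nabla f\ne0$ off the origin. Both are invariant under signed permutations of $t,y,w,z$. We may therefore assume that $j=4$, $w>z$ and $w\ge0$. We may also assume $h\le1/4$.

Write $\boldsymbol\zeta=(t,y,w,z)$, and let $\mathbf s$ be the unit direction in these coordinates. The line meets $\{w=z\}$ at $\boldsymbol\zeta'=\boldsymbol\zeta+\lambda_0\mathbf s$, where $\lambda_0=(w-z)/(s_z-s_w)$. On the event in question, the step length satisfies $|\lambda-\lambda_0|\le h|\lambda_0|$.

Each ratio $\zeta_i'/(\lambda_0s_i)$ has the form $1+aY$, where $a$ is a constant and $Y=(s_z-s_w)/s_i$. The density of $Y$ at $u$ is at most $C/(1+u^2)$. Thus $\mathbb P(|1+aY|\le\sqrt h)\le C\sqrt h$, uniformly in $a$.

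Outside these four events, $|\zeta_i^+/\zeta_i'-1|\le\sqrt h$ for all $i$. All monomials of $\partial_if$ have the same sign, so stationarity at $\boldsymbol\zeta^+$ implies

$$\Big|\sum_iQ_i(\mathbf s)\Big|\le K\sqrt h\sum_i|Q_i(\mathbf s)|,\qquad Q_i(\mathbf s)\doteq(s_z-s_w)^{d-1}s_i\,\partial_if(\boldsymbol\zeta').\tag{9}$$

The $Q_i$ are forms of degree $d$, not all zero.

Consider an open cone on which $0<s_w<s_z$, $s_tt\ge0$ and $s_yy\ge0$. It can be taken from a list of four cones. On it, $\lambda_0>0$ and $s_i\zeta_i'\ge0$ for all $i$, so all $Q_i$ are nonnegative. Equivalence of norms on forms of degree $d$ gives $\sup_{\mathbb S}|Q_i|\le K\sup_{\mathbb S}|Q|$, where $Q=\sum_iQ_i$. Hence (9) implies $|Q(\mathbf s)|\le K\sqrt h\sup_{\mathbb S}|Q|$.

The Brudnyi–Ganzburg inequality [16] states that, for a nonzero polynomial $Q$ of degree $d$ on a convex body in $\mathbb R^n$, the set $\{|Q|\le a\sup|Q|\}$ has relative volume at most $4na^{1/d}$. Applying it on the unit ball and using homogeneity completes the proof. □

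By Lemmas 1 and 2, almost surely no iterate has a zero entry. All iterates are assumed to have this property from now on.

For a step with $\xi\doteq s_z/s_w$, the identity $z^+-z=\xi(w^+-w)$ reads

$$w^+=w\,\frac{1-\sigma/\xi}{1+\kappa},\qquad\kappa\doteq-\sigma^+/\xi.\tag{10}$$

For steps along $\mathbf e_3,\mathbf e_4$ one has $\kappa=|\sigma^+|$. Steps along $\mathbf e_1,\mathbf e_2$ obey the same formulas with $(t,\eta)$ in place of $(w,\sigma)$. The next lemma is applied at the endpoint of a step.

**Lemma 3.** *Consider a point with $tw\ne0$, $|\eta|\le1$ and $m\ge R_0$.*

*(a) If $|\partial_tf|=|\partial_yf|$, then $|\log A|\le\delta+3\delta\log^+B$.*

*(b) If $\partial_wf=-a\xi\,\partial_zf$ with $a\in[1/2,2]$, then $\kappa=-\sigma/\xi$ is positive and*

$$B^{(1-\delta)\Lambda}\le1+C\kappa\max\{1,A\}^{2\delta\Lambda}.\tag{11}$$

*If, in addition, $A\le\theta^{-1/(3\Lambda)}$, then*

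$$\kappa=e^{O(\delta)}(\theta/|\xi|)^r,\qquad B=e^{O(\delta)}(\theta/|\xi|)^{r-1},\qquad r=1+\frac1{\Lambda_*-1}.\tag{12}$$

*Proof.* In case (a), $y\partial_yf=|\eta|\,t\partial_tf$. By (7), this gives $f_{10}+f_{11}\asymp|\eta|(f_{00}+f_{01})$. By (6), $A^{\Lambda_*}(1+B^{\Lambda_*})\asymp1+B^{\Lambda_*}$. Therefore $\Lambda_*|\log A|\le C+2\delta\Lambda\log^+B$.

In case (b), $\kappa=a\,z\partial_zf/(w\partial_wf)>0$. By (6) and (7),

$$\kappa\asymp\frac{f_{01}+f_{11}}{f_{00}+f_{10}}\asymp B^{\Lambda_*}\,\frac{1+|\eta|A^{\Lambda_*}}{1+|\eta|A^{\Lambda_*}}.$$

The last fraction, whose two exponents may differ, is at least $\frac12\max\{1,A\}^{-2\delta\Lambda}$. This proves (11).

Under the additional assumption, $|\eta|A^{\Lambda_*}=\chi\theta A^{1+\Lambda_*}\le1$. Hence $\kappa\asymp B^{\Lambda_*}$, and substituting $B=\kappa|\xi|/\theta$ gives (12). □

A point is called *regular* if $tw\neq0$, $|\log A|\le\delta$ and $B\le\theta^{1/(4\Lambda)}$. By (5)–(7),

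$$f\asymp e^{-H(X)}\quad\text{at regular points with }m\ge R_0.\tag{13}$$

Let $\mathcal W$ be the sequence of directions obtained by repeating the pair $(\mathbf e_3,\mathbf e_1)$ exactly $\Lambda+2$ times.

**Lemma 4.** *If the margin stays at least $R_0$ while $\mathcal W$ is applied, then the final point is regular.*

*Proof.* After the first pair, both slopes have modulus at most $1/2$. By (10), each later step moves one entry of $X$ by at most $\log3$, and so changes $\theta$ by a factor of at most $3^\delta$.

After a step along $\mathbf e_3$, (11) gives $\log^+B\le\delta+3\delta\log^+A$. Together with Lemma 3(a), this shows that each pair replaces $\log^+A$ by at most $1+\frac12\log^+A$. Initially $A\le1/\theta$, so after $\Lambda$ more pairs $\log^+A\le K+2^{-\Lambda}\log(1/\theta)$.

Thus (12) applies to the last step along $\mathbf e_3$, and gives $B\le2\theta^{1/(2\Lambda)}$. By Lemma 3(a), the last step along $\mathbf e_1$ ends at a regular point. □

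## V. Drift over a cycle

Start from a regular point with margin at least $2R_0$, and denote its width by $\bar\theta$. Let $S$ be the first time at which the directions drawn so far end with $\mathcal W$. This stopping time depends only on the directions and has an exponential tail.

A *cycle* ends at time $S$, or earlier if an iterate has margin below $R_0$. Let $\Delta=(\Delta_\alpha,\Delta_\beta)$ be the increment of $X$ over the cycle.

**Lemma 5.** *With $\omega\doteq\frac12\chi p(1+\rho(p))\,\mathbb ES$,*

$$\mathbb E\Delta=\omega\bar\theta\,\big(\mathbf v(p)+O(\delta)\big),\qquad\mathbb E\|\Delta\|^2\le K\bar\theta.$$

*Proof.* Put $\ell\doteq\log(1/\bar\theta)$. Write $\tilde O(a)$ for a quantity bounded in modulus by $\ell^Ka$.

*Step 1: a bound valid for all cycles.* Assign the cost $\log3$ to a coordinate step, and the cost $\max_j\log^+|x_j/x_j^+|$ to a transverse step. By Lemma 2, each cost has an exponential tail conditionally on the past. A Chernoff bound and the tail of $S$ show that the total cost $G$ of the first $S$ steps has an exponential tail, with constant independent of $\theta_0$.

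By Lemma 1, the smaller modulus of the two entries of a block shrinks during the cycle by a factor of at most $e^G$. At a regular point the two entries are comparable. Hence $\Delta_\alpha,\Delta_\beta\le G+C$.

Since $f$ does not increase, (5) and (13) give $H(X+\Delta)\ge H(X)-C$. It follows that $\|\Delta\|\le2G+K$, so $\Delta$ has an exponential tail.

*Step 2: typical cycles.* Call a transverse step *special* if $|\xi|<\bar\theta^{2/3}$. Call the cycle *typical* if the following hold:

- $S\le\ell^2$;
- at most one of the first $S$ steps is special;
- each transverse step among them, with unit direction $\mathbf s$, satisfies $|\xi|\ge\bar\theta/\ell^3$ and $\min\{|s_w|,|s_y-\eta s_t|,|s_z-\sigma s_w|\}\ge\bar\theta^2$.

For a transverse step, $\xi$ is standard Cauchy. The cycle is therefore atypical with probability at most

$$K\big(e^{-\ell^2/K}+\ell^4\bar\theta^{4/3}+\bar\theta/\ell^3+\bar\theta^2\big)\le K\bar\theta/\ell^3.$$

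Splitting at $|Y|=K\ell$ shows that any $Y$ with an exponential tail satisfies

$$\mathbb E\big[|Y|+Y^2;\ \text{atypical}\big]\le K\bar\theta/\ell=o(\bar\theta).\tag{14}$$

We claim that, throughout a typical cycle, $X$ stays within $\ell$ of its initial value, and

$$\theta/\bar\theta\in[1/\ell,\ell],\qquad A\in[1/\ell,\ell],\qquad B\le\ell.\tag{15}$$

We also claim that, as long as no special step has occurred,

$$\theta=(1+o(1))\bar\theta,\qquad|\log A|\le2\delta,\qquad B\le2\bar\theta^{1/(4\Lambda)}.\tag{16}$$

By (8), every $X$ within $10\ell$ of the initial one has margin at least $\max\{R_0,100\ell\}$. In particular, the claim implies that a typical cycle lasts $S$ steps. Assume the claim up to the current iterate, and consider the next step.

Suppose first that it is transverse. The quantities $s_yt-s_ty$ and $s_zw-s_wz$ are constant along the line, so $\alpha^+\le\alpha+3\ell$ and $\beta^+\le\beta+3\ell$. By (5)–(7) and (15), $e^{-H(X^+)}\le f(\mathbf x)=\tilde O(e^{-H(X)})$. Hence $\|X^+-X\|\le5\ell$.

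The step length is consequently at most $2\bar\theta^{-7}|w|\le\bar\theta^{90}|t|$. Since $|\eta|\ge\bar\theta^2$, the relative changes of $t$ and $y$ are at most $\bar\theta^{80}$. At $\mathbf x^+$ one has $w^+\partial_wf+z^+\partial_zf\ge f-F\ge f/2$. With $f$ and its derivatives evaluated at $\mathbf x^+$, we obtain

$$|\partial_wf|+|\xi\partial_zf|\ge\frac{\bar\theta^7f}{2|w|},\qquad\frac{|s_t\partial_tf+s_y\partial_yf|}{|s_w|}\le\frac{K\bar\theta^{-4}f}{|t|}.$$

Since $|w/t|\le\bar\theta^{100}$, stationarity forces $\partial_wf=-(1+o(1))\xi\partial_zf\ne0$. Thus Lemma 3(b) applies at $\mathbf x^+$. By Lemma 1 and (10), it also applies after a step along $\mathbf e_3$ or $\mathbf e_4$.

In all these cases $\sigma/\xi=o(1)$. This follows from (16) if the step is special, and from (15) otherwise. By (10),

$$|\log(\theta^+/\theta)|\le\delta\log(1+\kappa)+o(1).\tag{17}$$

If $\kappa\ge1$, then $B^+\ge\kappa^{1-\delta}/\ell^5$ and $A^+\le\kappa^\delta\ell^2$, so (11) gives $\kappa\le\ell^6$. Hence $A^+=\tilde O(1)$ in every case, and (12) holds at $\mathbf x^+$. For a step that is not special, (12) gives

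$$\kappa=\tilde O(\bar\theta/|\xi|)=\tilde O(\bar\theta^{1/3}),\qquad B^+\le\bar\theta^{1/(4\Lambda)}.\tag{18}$$

The special step moves $X$ by $O(\log\ell)$, changes $\theta$ and $A$ by factors of at most $\ell^{7\delta}$, and gives $B^+\le\ell^{1/2}$.

Suppose next that the step is along $\mathbf e_1$ or $\mathbf e_2$. By Lemma 1 and (10), it changes $\theta$ and $B$ by a factor of at most $2$. Lemma 3(a) then gives $A^+\in[\ell^{-1/2},\ell^{1/2}]$, and it gives $|\log A^+|\le\delta$ under (16). By (10), the step moves $X$ by only $\tilde O(\bar\theta)$.

All steps other than the special one therefore move $X$ by a total of $\tilde O(\bar\theta^{1/3})=o(1)$. Apart from the updates just estimated, they change $\theta$, $A$ and $B$ by a total factor $1+o(1)$. This closes the induction.

*Step 3: the drift of $\alpha$.* Let $Z$ count those of the first $S$ steps that use $\mathbf e_1$ or $\mathbf e_2$ when the other of the two was used last. Initially, regard $\mathbf e_1$ as used last if $\eta<0$, and $\mathbf e_2$ otherwise. Each step is counted with conditional probability $p/4$, so $\mathbb EZ=\frac p4\mathbb ES$.

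Consider a typical cycle without a special step. By Lemma 1, (10) and (16), a counted step increases $\alpha$ by $\chi\bar\theta(2+O(\delta))$. Any other step changes $\alpha$ by $O(\delta)\chi\bar\theta$. Thus

$$\Delta_\alpha=\chi\bar\theta\,\big(2Z+O(\delta)S\big).$$

The remaining cycles have probability $o(1)$, so they contribute $o(1)$ to $\mathbb EZ$. Typical cycles with a special step have probability $\tilde O(\bar\theta^{2/3})$ and satisfy $\Delta_\alpha=\tilde O(\bar\theta)$. Together with (14), this gives

$$\mathbb E\Delta_\alpha=\tfrac12\chi p\,\bar\theta\,\mathbb ES\,(1+O(\delta)),\qquad\mathbb E\Delta_\alpha^2=o(\bar\theta).\tag{19}$$

*Step 4: the drift of $\beta$.* In a typical cycle, $\Delta_\beta$ is the sum of $\log(1+\kappa)-\log(1-\sigma/\xi)$ over the steps that move $(w,z)$. Put $q=|\xi|/\bar\theta$. For a transverse step not preceded by a special one, (12), (16) and (17) give

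$$\kappa=e^{O(\delta)}(1+\kappa)^{O(\delta)}q^{-r}.$$

Hence $h_-(q)\le\log(1+\kappa)\le h_+(q)$, where

$$h_\pm(q)\doteq\begin{cases}(1\pm C\delta)q^{-r_\pm}\pm Cq^{-2},&q\ge1,\\ \pm C\log(2/q),&q<1,\end{cases}\qquad r_\pm\doteq1+\frac1{(1\pm\delta)\Lambda-1}.$$

Let $\Sigma_\pm$ be the sum of $h_\pm(q)$ over the transverse steps among the first $S$. By (15), (16) and (18), a typical cycle satisfies $\Sigma_--U\le\Delta_\beta\le\Sigma_++U$, with

$$U\doteq\ell^K\sum_k\Big(\bar\theta^{1/(4\Lambda)}+\mathbb I\{\text{a special step precedes step }k\}\Big)\frac{\bar\theta}{|\xi_k|}.$$

Here $k$ runs over the steps $k\le\min\{S,\ell^2\}$ that move $(w,z)$ and have $|\xi_k|\ge\bar\theta/\ell^3$.

The truncated mean of $1/|\xi_k|$ is $O(\ell)$, and the directions are independent. Hence $\mathbb EU=\tilde O(\bar\theta^{1+1/(4\Lambda)})=o(\bar\theta)$. Moreover, $U=o(1)$ on typical cycles.

The density of $q$ is $(2\bar\theta/\pi)/(1+\bar\theta^2q^2)$, and $\int_0^\infty h_\pm=(1+O(\delta))\Lambda$. By dominated convergence,

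$$\mathbb Eh_\pm(q)=\frac{2\Lambda\bar\theta}{\pi}(1+O(\delta)),\qquad\mathbb Eh_\pm(q)^2\le K\bar\theta.$$

Wald's first and second identities give $\mathbb E\Sigma_\pm=(1-p)\,\mathbb ES\,\mathbb Eh_\pm(q)$ and $\mathbb E\Sigma_\pm^2\le K\bar\theta$. Since $|h_\pm(q)|\le C\log(2+1/|\xi|)$, the sums $\Sigma_\pm$ have exponential tails. Applying (14) to them and to $\Delta_\beta$ yields

$$\mathbb E\Delta_\beta=\frac{2\Lambda(1-p)}{\pi}\,\bar\theta\,\mathbb ES\,(1+O(\delta)),\qquad\mathbb E\Delta_\beta^2\le K\bar\theta.\tag{20}$$

The leading term in (20) is $\rho(p)$ times that in (19), because $\chi=\Lambda/k_0$. This proves the lemma. □

## VI. Almost sure rates

Fix $\theta_0$ small enough for the preceding estimates, and fix $p\in I$. From now on, $K$ may also depend on $\theta_0$ and on the number $R$ below. The next lemma shows that regular points with large margin can be reached from any iterate near the minimizer.

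**Lemma 6.** *For every $R\ge R_0$ there are $\varepsilon_0,c_0>0$ such that, from each $\mathbf x$ without zero entries and with $f(\mathbf x)\le\varepsilon_0$, the method reaches a regular point of margin at least $R$ with probability at least $c_0$.*

*Proof.* Let $R'=R+4(L+1)(\Lambda+2)$. By (10) and Lemmas 1 and 4, it suffices to reach a point with $|\eta|,|\sigma|\le1/2$ and $m\ge R'$, and then to draw $\mathcal W$. Any prescribed sequence of at most $K$ coordinate steps has probability bounded below. Taking $\varepsilon_0$ small makes $\alpha$ and $\beta$ as large as needed at all iterates.

First take a step along $\mathbf e_3$, so that $|\sigma|\le1/2$. Then alternate $\mathbf e_1$ and $\mathbf e_2$. We show that $u\doteq\beta-L\alpha$ drops below $-R'-L$ within $K$ steps.

As long as it has not done so, $\beta\ge(L-1)\alpha$. Hence $\psi(X)=0$ and $D_{ij}(X)=D(X)$. Bounding each monomial and using (5) gives, at the endpoints of these steps,

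$$|\partial_tg|\le Ke^{-(M-1)\alpha-u},\qquad|\partial_yg|\le K|\eta|e^{-(M-1)\alpha-u}.$$

Since $|\partial F/\partial x_1|\ge|x_1|e^{-(M-2)\alpha}$, the first step along $\mathbf e_1$ ends with $|x_1|\le Ke^{-\alpha-u}$. The next step gives $|x_2|\le|x_1|$, so $\alpha^+\ge\alpha+u-K$ and $u^+\le K$.

At the end of each later step,

$$e^{-(M-1)\alpha}\le|\partial_tf|=|\partial_yf|\le K|\eta|e^{-(M-1)\alpha},$$

so $|\eta|\ge1/K$. By Lemma 1, the first block shrinks geometrically, and $u$ drops below $-R'-L$ within $K$ steps. After one more step, $L\alpha-\beta\ge R'$ and $|\eta|\le1/2$.

If now $\beta-\alpha\ge R'$, we are done. Otherwise let $\varrho=e^{-\beta}$, so that $\|\mathbf x\|\le K\varrho$ and $|x_3|,|x_4|\ge\varrho/4$. Let $\mathbf x^\circ=(\varrho,\varrho,0,0)$ in the original coordinates, and let $a>0$ be small.

With probability at least $a^3/K$, the next step is transverse and its line contains a point $\mathbf x'$ with $\|\mathbf x'-\mathbf x^\circ\|\le a\varrho$. For $\varepsilon_0$ small in terms of $a$, the function $\psi$ vanishes at $(-\log(4\varrho),-\log(2a\varrho))$. Bounding each monomial of (4) then gives

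$$f(\mathbf x^+)\le f(\mathbf x')\le Ka\varrho^N.$$

Thus $|w^+|,|z^+|\le Ka^{1/N}\varrho$. Write $\mathbf x^+=\mathbf x+\lambda(\mathbf x'-\mathbf x)$. The second block shows that $|\lambda-1|\le Ka^{1/N}$, so $\|\mathbf x^+-\mathbf x^\circ\|\le Ka^{1/N}\varrho$.

Fix $a$ so small that this implies $|\eta^+|\le1/2$ and $\beta^+-\alpha^+\ge R'+1$. By Lemma 2, after discarding at most half of the probability, also $|x_4^+|\ge\varrho/K$. A step along $\mathbf e_3$ now gives $|\sigma|\le1/2$ and $R'\le\beta-\alpha\le K$. Since $\alpha$ is large, $L\alpha-\beta\ge R'$ as well. □

*Proof of Theorem 1.* The structural properties of $f$ were established after (4). Put $c=\gamma/\Lambda$.

Suppose first that the method starts at a regular point of margin at least $R$, where $R$ is chosen below. Run successive cycles for as long as they end with margin at least $2R_0$. Such endpoints are regular by Lemma 4. Let $X^{(j)}$ and $\theta^{(j)}$ be the values of $X$ and $\theta$ after $j$ cycles, and let

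$$\tau_j\doteq\omega\sum_{i<j}\theta^{(i)}.$$

The Dubins–Savage inequality [17] states that a real martingale $Y_j$, with $Y_0=0$ and with sum of conditional variances $V_j$, satisfies

$$\mathbb P(\exists j:\ Y_j\ge a+bV_j)\le\frac1{1+ab},\qquad a,b>0.$$

Apply it, with both signs, to each entry of the sum of the centered increments of $X^{(j)}$. By Lemma 5, $V_j\le K\tau_j$. Take $b=\delta/K$ and $a=7/b$. With probability at least $1/2$, every $j$ for which $X^{(j)}$ is defined satisfies

$$X^{(j)}=X^{(0)}+\tau_j\big(\mathbf v(p)+O(\delta)\big)+\mathbf a_j,\qquad\|\mathbf a_j\|\le a.\tag{21}$$

Since $\rho(p)\in[3,L-2]$, the vector $\mathbf v(p)+O(\delta)$ has positive margin for small $\delta$. Choose $R=2R_0+(L+1)a$. Then (21) gives $m(X^{(j)})\ge2R_0$, so on this event the cycles continue forever.

Moreover, $\tau_j\to\infty$. Otherwise $X^{(j)}$ would be bounded and $\theta^{(j)}$ would be bounded below, which contradicts the boundedness of $\tau_j$. By (13) and (21), for large $j$,

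$$\tau_{j+1}-\tau_j=\omega\theta_0\exp\big(-\gamma\tau_j[\psi_0(\mathbf v(p))+O(\delta)]\big),\qquad-\log f=\Lambda\tau_j(1+O(\delta)),\tag{22}$$

where $f$ is evaluated after $j$ cycles.

Let $c_\pm=\gamma(\psi_0(\mathbf v(p))\pm C\delta)$. Summing the first relation in (22) shows that $j/(\tau_je^{c_+\tau_j})$ is bounded. If $c_->0$, the same relation shows that $e^{c_-\tau_j}$ has bounded increments. Thus all limit points of $(\log j)/\tau_j$ lie in $[c_-,c_+]$.

The successive times $S$ are independent and identically distributed, so $j$ cycles almost surely take asymptotically $j\,\mathbb ES$ steps. The values of $f$ are monotone, and $\tau_j$ has bounded increments. By (22), all limit points of $\log T_\varepsilon/\log(1/\varepsilon)$ therefore equal $c\,(\psi_0(\mathbf v(p))+O(\delta))$. By (2), this gives (i) for small $\delta$.

If $\varphi(p)=0$, then (2) and (21) give $\psi(X^{(j)})=0$ for all large $j$. The set of such $p$ is compact, so one choice of $\delta$ serves for all of them. Thus $\tau_j/j\to\omega\theta_0$, and (22) gives (ii).

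Finally, let $\mathbf x^0$ be any point without zero entries, and let $\mathcal E$ be the event that (i) and (ii) hold. This event is unaffected by deleting finitely many iterates. By Remark 1, almost surely $f(\mathbf x^k)\le\varepsilon_0$ for all large $k$. For such $k$, Lemma 6 and the argument above give

$$\mathbb P(\mathcal E\mid\mathbf s^0,\dots,\mathbf s^{k-1})\ge c_0/2.$$

By Lévy's zero–one law, the left side converges almost surely to the indicator of $\mathcal E$. Hence $\mathbb P(\mathcal E)=1$. □

## References

[1] G. C. Calafiore and C. Possieri, "A variation on a random coordinate minimization method for constrained polynomial optimization," in *IEEE Conf. Decision and Control*, 2018.

[2] G. C. Calafiore, C. Novara, and C. Possieri, "Random coordinate minimization method with eventual transverse directions for constrained polynomial optimization," in *IEEE Conf. Decision and Control*, pp. 541–546, 2019.

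[3] G. C. Calafiore, C. Novara, and C. Possieri, "Control analysis and design via randomised coordinate polynomial minimisation," *Int. J. Control*, vol. 95, no. 1, pp. 158–172, 2022.

[4] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, vol. 22, no. 2, pp. 341–362, 2012.

[5] P. Richtárik and M. Takáč, "Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function," *Math. Program.*, vol. 144, pp. 1–38, 2014.

[6] S. U. Stich, C. L. Müller, and B. Gärtner, "Optimization of convex functions with random pursuit," *SIAM J. Optim.*, vol. 23, no. 2, 2013.

[7] R. M. Gower and P. Richtárik, "Randomized iterative methods for linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 36, no. 4, 2015.

[8] Z. Yang, L. Jiang, T. Liu, and M.-C. Yue, "An error bound-based convergence analysis framework for a class of randomized algorithms." arXiv:2603.17438, 2026.

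[9] T. Glasmachers and Ü. Dogan, "Coordinate descent with online adaptation of coordinate frequencies." arXiv:1401.3737, 2014.

[10] D. Kovalev, E. Gorbunov, E. Gasanov, and P. Richtárik, "Stochastic spectral and conjugate descent methods." arXiv:1802.03703, 2018.

[11] M. Benaïm, S. Le Borgne, F. Malrieu, and P.-A. Zitt, "On the stability of planar randomly switched systems," *Ann. Appl. Probab.*, vol. 24, no. 1, 2014.

[12] S. D. Lawley, J. C. Mattingly, and M. C. Reed, "Sensitivity to switching rates in stochastically switched ODEs." arXiv:1310.2525, 2013.

[13] A. J. Homburg, C. Kalle, M. Ruziboev, E. Verbitskiy, and B. Zeegers, "Critical intermittency in random interval maps," *Commun. Math. Phys.*, vol. 394, 2022.

[14] N. Bou-Rabee, A. Eberle, and S. Oberdörster, "Ballistic convergence in Hit-and-Run Monte Carlo and a coordinate-free randomized Kaczmarz algorithm." arXiv:2412.07643, 2024.

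[15] O. Viro, "Dequantization of real algebraic geometry on logarithmic paper," in *European Congress of Mathematics (Barcelona, 2000)*, vol. I, Birkhäuser, 2001.

[16] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, vol. 7, 1973.

[17] L. E. Dubins and L. J. Savage, "A Tchebycheff-like inequality for stochastic processes," *Proc. Natl. Acad. Sci. USA*, vol. 53, pp. 274–275, 1965.
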